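# The multiquadric loss has the critical tail for smoothed quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothed quantile regression estimator approaches the Koenker–Bassett estimator as its bandwidth $c$ decreases. Continuation methods follow this path, using the Hessian at one bandwidth to precondition the problem at the next. We determine the number of such steps, up to logarithmic factors, for smooth strongly log-concave data whose dimension is proportional to the sample size $n$. If the second derivative of the loss decays like $|u|^{-1-\alpha}$, then $c^{-(\alpha-2)_+/(2\alpha+2)}$ steps are necessary and sufficient to reach bandwidth $c$. This holds down to $c\approx n^{-1-1/\alpha}$, where the count is $n^{(1/2-1/\alpha)_+}$. The cost is thus polylogarithmic for $\alpha\le2$, polynomial for every lighter tail, and $\sqrt n$ for the Gaussian and logistic kernels. Tails with $\alpha<2$ have polynomially larger smoothing error. The generalized multiquadric loss has $\alpha=2$, the only index that is optimal in both respects up to logarithms.

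## 1. Introduction

Given observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, and a level $\tau\in(0,1)$, the regression quantile of Koenker and Bassett [17] is
$$\hat\beta_0=\operatorname*{argmin}_{\beta}\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta),\qquad \rho_\tau(u)=u(\tau-\mathbb I(u<0)).$$
Horowitz [14] smoothed the indicator in this loss. Fernandes et al. [11] and He et al. [13] instead convolved $\rho_\tau$ with a kernel, which preserves convexity when the kernel is nonnegative. The unsmoothed estimator can be recovered by decreasing the bandwidth gradually, as in the algorithms of Madsen and Nielsen [20] and Chen [6].

Gao, Zheng and Zhu [12] proposed the generalized multiquadric (GMQ) loss
$$\rho_{\tau,c}(u)=\tfrac12\Big((2\tau-1)u+\sqrt{c^2+u^2}\Big).\tag{1.1}$$
They bounded its smoothing error by $O(c^2|\log c|)$, a logarithm more than for the usual kernels. They also argued informally that the algebraic decay of its second derivative gives more reliable curvature information than exponential decay. This raises two questions. Does the tail of the kernel affect the cost of optimization by more than a constant? If so, which tail is best?

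Existing complexity results do not compare kernels. Portnoy and Koenker [23] brought interior point methods to large quantile regressions. The worst-case bound of Lee and Sidford [18] is $\tilde O(\sqrt p)$ linear systems, and the average-case bound of Anstreicher et al. [1] is $O(\sqrt n\log n)$ iterations. Mizuno et al. [21] gave heuristic arguments for fewer. The square root in (1.1) is also the Chen–Harker–Kanzow–Smale smoothing function, whose kernel representation appears in [7]. Dai et al. [8] proved a square-root iteration bound for a smoothing Newton method based on it. Jiang et al. [16] used the same nonlinearity to solve general linear programs in time $n^{\omega+o(1)}\log(1/\varepsilon)$, with logarithmically many matrix inversions and a randomized coordinate method between them. Both papers smooth the complementarity conditions, so they follow the central path and not the path of smoothed estimators.

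We answer the two questions for continuation along the latter path. Our result has three features. First, the upper and lower bounds match for every tail index and throughout the range of bandwidths. Second, the lower bound covers schedules chosen with full knowledge of the data. Third, the data need not be Gaussian or rotation invariant, and no linear model is assumed.

Section 2 states the results and an algorithm. Section 3 gives examples and Section 4 concludes. All proofs are in the appendix.

## 2. Main results

### 2.1 Generalized multiquadric function and the tail index

Let $K$ be a positive, even, $C^1$ probability density that is nonincreasing on $[0,\infty)$. We say that $K$ has *index* $\alpha\in(1,\infty)$ if
$$K(t)\asymp(1+|t|)^{-1-\alpha},\qquad |K'(t)|\le CK(t)/(1+|t|).$$
It has index $\infty$ if it is log-concave and $|K'(t)|\le C(1+|t|)K(t)$. The Gaussian and logistic kernels have index $\infty$. Put
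$$K_c(u)=K(u/c)/c,\qquad \rho_{\tau,c}=\rho_\tau*K_c,\qquad \bar K(t)=\int_t^\infty K.$$
Then $\rho_{\tau,c}'(u)=\tau-\bar K(u/c)$ and $\rho_{\tau,c}''=K_c$. The kernel $K(t)=\frac12(1+t^2)^{-3/2}$ gives exactly (1.1), so the GMQ loss is a convolution smoothing of index $2$.

The following elementary lemma extends the risk estimate in [12] and shows the price of a heavy tail.

**Lemma 2.1.** *Let $\varepsilon$ have a bounded density that is bounded away from zero near the origin. As $c\to0$,*
$$\mathbb E[\rho_{\tau,c}(\varepsilon)-\rho_\tau(\varepsilon)]\asymp\begin{cases}c^\alpha,&\alpha<2,\\ c^2|\log c|,&\alpha=2,\\ c^2,&\alpha>2.\end{cases}$$

### 2.2 Linear quantile regression along the bandwidth path

Fix $\tau$, a kernel of index $\alpha\in(1,\infty]$, and $\delta>0$.

**Assumption 1.** $\delta n\le p\le(1-\delta)n$.

**Assumption 2.** The vectors $z_i=(x_i,y_i)$ are independent, with densities $e^{-U_i}$ such that $U_i\in C^2$, $\delta I\preceq\nabla^2U_i\preceq\delta^{-1}I$ and $|\mathbb Ez_i|\le\delta^{-1}$.

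Our conclusions are invariant under $x\mapsto Ax$ with $A$ invertible and under $y\mapsto y+x^Tb$. It is therefore enough that Assumption 2 hold after such a transformation.

Let $L=\log n$. Constants $C$ depend only on $\tau,K,\delta$, and $n$ is large. We write $f\lesssim g$ for $f\le L^Cg$, and $f\approx g$ if also $g\lesssim f$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-L^2/C}$.

Let $\hat\beta_c$ minimize $\sum_i\rho_{\tau,c}(y_i-x_i^T\beta)$, and let $\phi(c)$ be the minimum. With $X$ the design matrix, define
$$r=y-X\hat\beta_c,\qquad t=r/c,\qquad w_i=K_c(r_i),\qquad W=\operatorname{diag}(w_i),\qquad H(c)=X^TWX.$$
Let $\kappa(c',c'')$ be the ratio of the largest to the smallest eigenvalue of $H(c')^{-1}H(c'')$. It measures how well one Hessian preconditions the other.

A *$\kappa$-schedule* from $c^\circ$ to $c$ is a sequence $c^\circ=c_0>\dots>c_N=c$ with $c_{l+1}\ge c_l/2$ and $\kappa(c_{l+1},c_l)\le\kappa$ for all $l$. Let $N_\kappa(c^\circ,c)$ be the least possible $N$. Finally, put
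$$\nu(c)=c^{-(\alpha-2)_+/(2\alpha+2)},\qquad c_*=(L^D/n)^{1+1/\alpha},$$
with $\nu(c)=c^{-1/2}$ for $\alpha=\infty$. Here $D$ is a sufficiently large constant. Below, $\bar c$ is a sufficiently small constant, and a dot denotes $d/d\log c$.

The first lemma bounds the speed of the path.

**Lemma 2.2.** *W.o.p., for all $c\in[c_*,\bar c]$,*
$$\omega(c):=\max_i\frac{|\dot t_i|}{1+|t_i|}\lesssim\nu(c),\qquad \|H^{-1/2}\dot HH^{-1/2}\|\lesssim\nu(c).$$

A matching lower bound on the speed would not suffice, since the Hessian might return close to an earlier value. We use the monotone function $\phi'$ to measure progress.

**Lemma 2.3.** *Let $\alpha>2$. W.o.p., the following hold.*

*(i) $\phi''(c)\gtrsim n$ for all $c\in[c_*,\bar c]$.*

*(ii) For all $c_*\le c'<c''\le\min(2c',\bar c)$,*
$$\phi'(c'')-\phi'(c')\lesssim\kappa(c',c'')^2\,\frac{nc'}{\nu(c')}.$$

Together these lemmas give the main theorem.

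**Theorem 2.1.** *Under Assumptions 1 and 2, w.o.p., simultaneously for all $\kappa\ge2$, $c\ge c_*$ and $c^\circ\in[2c,\bar c]$,*
$$\kappa^{-2}\nu(c)\lesssim N_\kappa(c^\circ,c)\lesssim\nu(c).$$
*In particular, for $2\le\kappa\le n^{o(1)}$,*
$$N_\kappa(\bar c,c_*)=n^{(1/2-1/\alpha)_++o(1)},$$
*and $N_2(\bar c,c_*)$ is polylogarithmic if and only if $\alpha\le2$.*

The exponent has the following informal explanation. Define $s=s(c)$ by
$$\bar K(s/c)=s.\tag{2.1}$$
About $p$ observations have tiny residuals and large weights. About $ns$ have residuals near $s$ and weights near one, and these determine the weak directions of $H$. Halving $c$ roughly halves the tiny residuals. This moves the other residuals at a speed $v$ with
$$\frac{v^2}{s^2}\approx\frac{\int_0^{u}t^2K(t)\,dt}{u^2\bar K(u)},\qquad u=s/c.$$
The ratio is at most logarithmic for $\alpha\le2$ and polynomial for $\alpha>2$. The borderline divergence of the kernel's variance, which causes the logarithm in Lemma 2.1, thus also marks the point at which the Hessian becomes stable.

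### 2.3 Algorithm implementation

For finite $\alpha$, the upper bound is attained by a simple algorithm, which can be continued to the exact regression quantile. Given a bandwidth $c$ and residuals $\bar r$, let
$$J_i=\{u:|u-\bar r_i|\le(c+|\bar r_i|)/2\}.$$
For $c'\in[c/2,c]$, define a *surrogate* objective as follows. Its $i$th loss equals $\rho_{\tau,c'}$ on $J_i$ and is continued beyond each endpoint by its second-order Taylor polynomial. Such quadratic extensions were used by Liu and Sidford [19].

**Algorithm 1** (bandwidth continuation, in real arithmetic).

1. Set $c=\bar c$. Starting from least squares, take $O(L)$ gradient steps preconditioned by $(K(0)/\bar c)X^TX$.
2. While $c>n^{-8}$, perform the following stage.
   - Factor the Hessian $\bar H$ at the current point, whose residuals are $\bar r$.
   - To *test* a value $c'$, take $O(L)$ gradient steps on the surrogate, preconditioned by $C\bar H$. Accept if the new residuals satisfy $|r_i-\bar r_i|\le(c+|\bar r_i|)/4$ for all $i$.
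   - Test $\max(c/2,n^{-8})$. If it is rejected, bisect between it and $c$ until an accepted and a rejected value are within $n^{-C}$.
   - Move to the accepted value and its iterate.
3. Return the vector $\beta$ that interpolates the $p$ observations with the smallest absolute residuals.

**Theorem 2.2.** *Let $\alpha<\infty$. With probability $1-O(1/L)$, the estimator $\hat\beta_0$ is unique and Algorithm 1 returns it after at most $L^Cn^{(1/2-1/\alpha)_+}$ stages. Each stage uses one factorization and $O(L^2)$ gradient steps.*

**Remark 2.1.** Lemma 2.3 gives $\kappa(c,2c)\gtrsim\nu(c)^{1/2}$. For the Gaussian or logistic kernel, a single halving of the bandwidth therefore leaves a relative condition number of at least $c^{-1/4}$, up to logarithms.

**Remark 2.2.** The lower bound concerns continuation through well-conditioned steps. It does not apply to every algorithm, and in particular it says nothing about the Barzilai–Borwein iteration used in [12, 13]. Theorem 2.2 shows that the step count is achievable. It is not meant to improve the running time in [16].

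## 3. Examples

The assumptions hold in a linear model with $n/p=20$, centered Gaussian covariates with any nonsingular covariance, and Gaussian errors with fixed variance and $\tau$-quantile zero. They also hold for centered independent coordinates with non-Gaussian, possibly skewed, densities whose potentials satisfy the same curvature bounds.

The table lists the resulting orders. Logarithmic factors are omitted in the last two columns.

| Kernel | Index | Smoothing error | Steps to reach $c$ | Steps to reach $c_*$ |
|---|---|---|---|---|
| Student $t_{3/2}$ | $3/2$ | $c^{3/2}$ | $1$ | $1$ |
| GMQ | $2$ | $c^2\log(1/c)$ | $1$ | $1$ |
| Student $t_3$ | $3$ | $c^2$ | $c^{-1/8}$ | $n^{1/6}$ |
| Student $t_4$ | $4$ | $c^2$ | $c^{-1/5}$ | $n^{1/4}$ |
| Logistic, Gaussian | $\infty$ | $c^2$ | $c^{-1/2}$ | $n^{1/2}$ |

## 4. Conclusion

The cost of bandwidth continuation has a phase transition at the tail of the multiquadric loss. A heavier tail loses a power of $c$ in smoothing error, and a lighter tail loses a power of $c$ in the number of steps. This gives a precise form to the suggestion in [12] that algebraically decaying curvature helps optimization.

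Assumption 2 requires a joint density with Gaussian tails, so it excludes an exact intercept column, discrete covariates and heavy-tailed errors. These cases, compactly supported kernels and the regime $p=o(n)$ are not treated here.

## Appendix A. Proofs of the lemmas and theorems

The proofs use a Kac–Rice change of variables [2], determinantal sampling of rows [9, 15], distance estimates for singular values [24], and leave-one-out identities as in [10].

### A.1 Preliminaries

We write $|v|_A^2=v^TAv$, $X_I$ for the rows of $X$ in $I$, and $X_I^+$ for the pseudoinverse. Put
$$\beta=\hat\beta_c,\quad a_i=\tau-\bar K(t_i),\quad\sigma_i=\bar K(|t_i|),\quad q=\min(\alpha,2),\quad h(t)=\int_{|t|}^\infty uK(u)\,du.$$
The exponents hidden in $\lesssim$ in Sections A.1–A.5 do not depend on $D$, so $D$ may be taken larger than any of them.

For $t\ge0$,
$$\bar K(t)\le C(1+t)K(t),\quad h(t)\le C(1+t)^2K(t),\quad (1+t)K(t)\lesssim\bar K(t)\ \text{ if }\bar K(t)\ge n^{-2}.\tag{A.1}$$
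For finite $\alpha$ these are immediate. For $\alpha=\infty$, log-concavity gives $\bar K\le CK$ and $K(t)\le Ce^{-t/C}$, while the bound on $K'$ gives $\bar K(t)\ge K(t)/(C(1+t))$.

The optimality condition is $X^Ta=0$. Let $\theta=H^{-1}X^TWr$ and $\xi=r-X\theta$. Differentiation, together with $\partial_c\rho_{\tau,c}(u)=h(u/c)$, gives
$$\dot\beta=-\theta,\quad \dot t=-\xi/c,\quad\dot a=-W\xi,\quad\phi'(c)=\sum_ih(t_i),\quad\phi''(c)=\min_v|t-Xv|_W^2.\tag{A.2}$$

**Proof of Lemma 2.1.** The difference $\rho_{\tau,c}(u)-\rho_\tau(u)$ equals $c\int_{|u|/c}^\infty\bar K$. For finite $\alpha$ this is of order $c(1+|u|/c)^{1-\alpha}$. For $\alpha=\infty$ it is of order $c$ on $[-c,c]$ and at most $Cce^{-|u|/(Cc)}$ everywhere. Integrate against the density of $\varepsilon$. ∎

Call a density $e^{-\Phi}$ *regular* if $C^{-1}I\preceq\nabla^2\Phi\preceq CI$. We use four standard dimension-free facts.

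- **(F1)** Marginals of a regular density, and its normalized restrictions to affine subspaces, are regular [4]. A one-dimensional regular density is bounded by $C$.
- **(F2)** A regular law has covariance at most $CI$. Under it, a 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-u^2/C}$ [3].
- **(F3)** The means of regular laws $e^{-\Phi_1}$ and $e^{-\Phi_2}$ differ by at most $C\|\nabla\Phi_1-\nabla\Phi_2\|_{L^2(e^{-\Phi_1})}$. This combines the transport and logarithmic Sobolev inequalities [22].
- **(F4)** Under a log-concave law, a polynomial $P$ of degree $d$ satisfies $\|P\|_4\le C^d\|P\|_2$ [5].

**Lemma A.1.** *Let $Z=[X,y]$, and let $\Gamma$ have rows $\nabla U_i(z_i)$. For some constant $\epsilon>0$, the following event $\mathcal G$ has probability at least $1-e^{-n/C}$: the norms $\|Z\|$ and $\|\Gamma\|$ are at most $C\sqrt n$, and for every $v$, at least $\delta n/2$ coordinates of $Zv$ have modulus at least $\epsilon|v|$.*

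*Proof.* The rows of $Z$ and of $\Gamma$ are independent and sub-Gaussian by (F2). Those of $Z$ have bounded means and those of $\Gamma$ have mean zero. The usual net argument gives the norm bounds.

Let $m=\lceil p+\delta n/2\rceil$. For a fixed unit $v$ and $|I|=m$, (F1) gives $\mathbb P(|Z_Iv|\le2\epsilon\sqrt n)\le(C\epsilon)^m$. A union bound over $I$ and an $(\epsilon/C)$-net costs a factor $2^n(C/\epsilon)^{p+1}$. For small $\epsilon$ the product is at most $e^{-n}$. Outside this event, fewer than $m$ coordinates of any $Zv$ have modulus below $\epsilon|v|$. ∎

On $\mathcal G$ we have $\|Zv\|_1\ge n|v|/C$. Comparing the objective at $\beta$ and at $0$ gives $|\beta|\le C$ and $|r|\le C\sqrt n$. Moreover, at least $\delta n/2$ residuals satisfy $|r_i|\ge\epsilon$. Since $\bar c$ is small, these have $|a_i|\ge1/C$.

### A.2 The law of the design given the residuals

In this section, $c\in(0,\bar c]$ is fixed. Given the data, draw a set $S$ of $p$ rows with probability
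$$\mathbb P(S\mid X,y)=\det(X_S)^2\prod_{i\in S}w_i\Big/\det H.$$
These probabilities sum to one by the Cauchy–Binet formula. We claim that $(S,\beta,r,X)$ has law
$$\det(X_S)^2\prod_{i\in S}w_i\ \exp\Big(-\sum_iU_i(x_i,r_i+x_i^T\beta)\Big)\ \delta_0(X^Ta)\,dX\,dr\,d\beta.\tag{A.3}$$
Here $\delta_0(X^Ta)\,dX$ is $|a|^{-p}$ times Lebesgue measure on $\{X:X^Ta=0\}$.

To see this, fix $X$ of rank $p$. By strict convexity, $(\beta,r)\mapsto(y,\zeta)=(r+X\beta,X^Ta)$ is a diffeomorphism onto a neighborhood of $\mathbb R^n\times\{0\}$. Its Jacobian has modulus $\det H$. Give $\zeta$ an independent density concentrating at zero, change variables, and pass to the limit against continuous functions compactly supported in $\{\operatorname{rank}X=p,\ a\ne0\}$. This set has probability one. The factor $\det H$ cancels the denominator in the law of $S$, which gives (A.3).

To vary some rows while keeping $X^Ta=0$, we shift a *reservoir* of other rows. Let $I$ and $B$ be disjoint, with $|r_l|\ge\epsilon$ on $B$. Let $b=a_B/|a_B|^2$, extended by zero. Define $X^0$ to be $X+b\,a_I^TX_I$ with the rows in $I$ replaced by zero.

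The change of variables $X\mapsto(X^0,X_I)$ preserves volume, and $X^{0T}a=X^Ta$. The constraint therefore involves only $X^0$ and $r_{I^c}$. Given $(S,\beta,r_{I^c},X^0)$, the pair $(r_I,X_I)$ has density proportional to
$$\det(X_S)^2\prod_{i\in I\cap S}w_i\ \exp\Big(-\sum_{i\in I}U_i(x_i,r_i+x_i^T\beta)-\Psi(X_I^Ta_I)\Big),\tag{A.4}$$
where, up to a constant chosen so that $\Psi(0)=0$,
$$\Psi(u)=\sum_{l\in B}U_l\big(x_l^0-b_lu,\ r_l+(x_l^0-b_lu)^T\beta\big).$$

Call the conditioning *admissible* if $|\beta|\le C$, $|B|\ge\delta n/8$ and $|\nabla\Psi(0)|\le C$. The first two conditions give $|b|\le C/\sqrt n$ and $0\preceq\nabla^2\Psi\preceq(C/n)I$. On $\mathcal G$ they imply the third. Indeed, at the observed value $u=X_I^Ta_I$ we have $|\nabla\Psi(u)|\le C\|\Gamma\||b|\le C$ and $|u|\le Cn$.

For fixed $|\beta|\le C$, let $f_j$ be the density of $y_j-x_j^T\beta$ under the original sampling law. Let $\pi_{j,u}$ be the law of $x_j$ given that this variable equals $u$. By (F1), $f_j$ is regular with bounded mean, so
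$$C^{-1}\mathbb I(|u|\le1)\le f_j(u)\le Ce^{-u^2/C}.\tag{A.5}$$
The law $\pi_{j,u}$ is regular. Its mean is $C$-Lipschitz in $u$ by (F3) and averages to $\mathbb Ex_j$, so it has norm at most $C(1+|u|)$.

**Lemma A.2.** *(i) Take $I=\{j\}$ and $B=\{l\ne j:|r_l|\ge\epsilon\}$, and remove $S$ from $B$ if $j\notin S$. Under an admissible conditioning, $r_j$ has density $\chi K_c$ if $j\in S$ and density $\chi$ if $j\notin S$, where $\chi$ satisfies the bounds (A.5).*

*(ii) Fix a Borel set $J$. Let $(N,\lambda)$ be either*
$$\Big(\#\{j\in S:r_j\in J\},\ n\!\int_JK_c\Big)\qquad\text{or}\qquad\big(\#\{j\notin S:r_j\in J\},\ n|J|\big).$$
*W.o.p., $N\le C(\lambda+L^2)$, and $N\ge\lambda/C-L^2$ if $J\subset[-1,1]$. Also $\|r\|_\infty\le L$ w.o.p.*

*Proof.* (i) If $j\notin S$, the determinant in (A.4) is constant. If $j\in S$, the reservoir shift only adds multiples of row $j$ to other rows. The determinant is then a linear form in $x_j$ that does not depend on $r_j$. In either case, $\chi(u)$ is proportional to
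$$f_j(u)\int\ell(x)^2e^{-\Psi(a_jx)}\,\pi_{j,u}(dx),$$
where $\ell$ is $1$ or a unit linear form, and $|a_j|\le1$.

With $g=\nabla\Psi(0)$, we have $g^Tv\le\Psi(v)\le g^Tv+C|v|^2/n$. By (F2), the integral is at most $e^{C(1+|u|)}$. For $|u|\le1$ it is at least $1/C$, because with probability at least $1/2$ we have $|\ell(x)|\ge1/C$, $|g^Tx|\le C$ and $|x|^2\le Cn$. The normalizing constant therefore lies in $[1/C,C]$, and (i) follows.

(ii) Consider the count in $S$. Let $P_k=\mathbb P(N=k)$, let $N_j$ be the count without row $j$, and let $\eta$ be the probability that some conditioning is inadmissible. Then $\eta\le\mathbb P(\mathcal G^c)$. Apply (i) to each term of
$$kP_k=\sum_j\mathbb P(j\in S,\ r_j\in J,\ N_j=k-1).$$
This gives $kP_k\le C\lambda(P_{k-1}+P_k)+n\eta$. For $J\subset[-1,1]$ it also gives
$$kP_k\ge\frac{\lambda}{Cn}\big((p-k+1)P_{k-1}-n\eta\big).$$
Hence $P_k\le P_{k-1}/2+2n\eta$ for $k\ge C'\lambda$, and $P_{k-1}\le P_k/2+C\eta$ for $k\le\lambda/C'$. Iterating these inequalities proves both bounds.

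In particular, w.o.p. at most $\delta n/8$ rows of $S$ have $|r_j|\ge\epsilon$, since $\bar c$ is small. The conditionings for $j\notin S$ are therefore admissible w.o.p., and the same argument applies to the second count. The bound on $\|r\|_\infty$ follows from (i). ∎

From now on, let $B_0$ consist of the $\lceil\delta n/4\rceil$ rows outside $S$ with the largest $|r_l|$. W.o.p., these are among the $\delta n/2$ largest absolute residuals, and $|r_l|\ge\epsilon$ on $B_0$. We condition on a value of $(S,\beta,r)$ for which this holds, $|\beta|\le C$ and $\|r\|_\infty\le L$. For $|I|\le\delta n/8$ we use the reservoir $B=B_0\setminus I$. Sets and vectors called *fixed* may depend on $(S,\beta,r)$.

**Lemma A.3.** *(i) Let $\mathcal E$ be a $k$-dimensional space of matrices $uv^T$ with $u\perp a$, in which one of the two factors is held constant. Conditionally on a coset of $\mathcal E$, every set of Frobenius diameter at most $\eta\sqrt k$ has probability at most $(C\eta)^k$.*

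*(ii) Let $T$ be a fixed set of $p-m$ rows disjoint from $B_0$, and let $e$ be a fixed unit vector supported on $T$. Then*
$$\mathbb P\big(|X_T^+e|\ge1/(\eta\sqrt{m+1})\big)\le(C\eta)^{m+1}.$$
*For $T=S$ we also have $\mathbb E|X_S^{-1}e|^2\le C$.*

*(iii) If $I$ is fixed and the matrix $A$ is determined by $X^0$, then w.o.p.*
$$\|X_IA\|\lesssim\|A\|_F+\sqrt{|I|}\,\|A\|.$$
*If $I=\{i\}$, $i\notin S$, and the conditioning is admissible, the conditional mean of $|x_i^Tv|$ is at most $CL|v|$ for every $v$.*

*Proof.* (i) On the coset, the density is $\ell^2e^{-\Phi}$, where $\ell=\det X_S$ is affine and $\nabla^2\Phi\preceq CI$. Fix a point $g$ and let $\zeta=\nabla\Phi(g)$. Integrating the quadratic upper bound on $\Phi$ gives
$$1\ge e^{-\Phi(g)}(2\pi/C)^{k/2}e^{|\zeta|^2/(2C)}\big[\ell(g-\zeta/C)^2+|\nabla\ell|^2/C\big].\tag{A.6}$$
By Cauchy–Schwarz, $\ell(g)^2$ is at most $1+|\zeta|^2/C$ times the bracket. The density is thus at most $C^k$, and a volume bound proves (i).

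(ii) Let $E=\{v:X_Tv\in\mathbb Re\}$, which has dimension $m+1$, and let $P_E$ be the orthogonal projection onto it. Then $|X_T^+e|=1/|P_EX^Te|$. Take $B=B_0$ and put $\tilde e=e-(e^Ta)b$, so that $\tilde e\perp a$ and $1\le|\tilde e|\le C$. Adding $\tilde eg^T$ to $X$ leaves $E$ unchanged and adds $g$ to $X^Te$. Condition on the coset of all these perturbations, and then apply (i) with $g\in E$.

If $T=S$, then $E$ is a line and $\ell$ is proportional to the coordinate $z$ of $P_EX^Te$. The second term in (A.6) bounds the density of $z$ by $Cz^2$. Hence $\mathbb Ez^{-2}\le C$.

(iii) Without the determinant, (A.4) with $r$ fixed defines a regular law $\mu$ for $X_I$. Compare it with $\bigotimes_{i\in I}\pi_{i,r_i}$. The gradients of the two potentials differ by at most $C\sqrt{|I|}(1+|X_I^Ta_I|/n)$. Under the product law this has $L^2$ norm at most $CL\sqrt{|I|}$. By (F3), the mean of $\mu$ has Frobenius norm at most $CL\sqrt{|I|}$.

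Apply (F2) to $|A^TX_I^Te|$ for $e$ in a $1/2$-net of the unit sphere of $\mathbb R^I$. The stated bound fails with $\mu$-probability at most $2\cdot5^{|I|}e^{-L^2|I|/C}$. The determinant is a polynomial of degree at most $|I|$ in $X_I$. By (F4) and Cauchy–Schwarz, restoring it changes a probability $P$ to at most $C^{|I|}\sqrt P$, which suffices. In the last assertion the determinant is constant, and the bounds on the mean and covariance of $\mu$ apply directly. ∎

If $A$ depends only on rows outside $I\cup B_0$, part (iii) holds for $I$ of any size, by splitting $I$ into boundedly many pieces.

### A.3 Weights and Hessian

Fix $c\in[c_*,\bar c]$ and define $s$ by (2.1). Then
$$s\ge c,\qquad ns\ge L^D/C,\qquad c\approx s^{1+1/\alpha},\qquad \nu\approx s^{1/\alpha-1/q}.$$
Order the rows so that $|r_1|\le\dots\le|r_n|$, and put $d_j=(c+|r_j|)/s$. Let $M=\lfloor ns/\Lambda\rfloor$, where $\Lambda$ is a large constant chosen before $\bar c$. Let $T$ be the first $p-M$ rows and $Q$ the next $2M$.

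**Lemma A.4.** *W.o.p., $w_j\approx d_j\approx1$ for $|j-p|\le2M$, and for all $k\ge M$ for which the indices exist,*
$$w_{p-k}\gtrsim k/M,\qquad d_{p+k}\gtrsim k/M,\qquad w_{p+k}\lesssim d_{p+k}^{-1-q}.\tag{A.7}$$
*Moreover, $|t_T|^2\ge n/C$ and $|r_T|\lesssim\sqrt M\,s\nu$.*

*Proof.* Define $u_-<s<u_+$ by $\bar K(u_\pm/c)=\Lambda^{\mp1}s$. We have
$$\#\{j:|r_j|\le u\}-p=\#\{j\notin S:|r_j|\le u\}-\#\{j\in S:|r_j|>u\}.$$
By Lemma A.2, this is at least $ns/C-Cns/\Lambda-CL^2>2M$ at $u_+$. At $u_-$ it is at most $Cns-(\Lambda-1)ns/C+CL^2<-2M$. Thus $|r_j|\in[u_-,u_+]$ for $|j-p|\le2M$. Since $c+u_\pm\approx s$, (A.1) gives the first assertion.

At least $k$ rows of $S$ have index at least $p-k$, so the upper counts give $\sigma_{p-k}\ge k/(Cn)$. By (A.1), $w_{p-k}\gtrsim k/M$. The same bound on $\sigma_{p-k}$ gives $|t_{p-k}|\lesssim(n/k)^{1/\alpha}$. Summing yields $|t_T|\lesssim\sqrt M\,s^{-1/q}$, which is the bound on $r_T$.

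At least $k$ of the first $p+k$ rows lie outside $S$, so $|r_{p+k}|\ge k/(Cn)$. For finite $\alpha$ we have $w_j\asymp d_j^{-1-\alpha}$, which completes (A.7). Let $\alpha=\infty$ and $j\ge p+M$. If $|t_j|\le L^2$, then $w_j,d_j\lesssim1$. Otherwise $w_j\le(1+|t_j|)^{-3}\le d_j^{-3}$.

Finally, at most $C(\eta n+L^2)$ rows have $|t_j|\le\eta$. Taking $\eta$ to be a small constant gives $|t_T|^2\ge n/C$. ∎

A superscript $(i)$ denotes deletion of row $i$, with the other weights and residuals unchanged. Put $\gamma_i=x_i^T(H^{(i)})^{-1}x_i$.

**Lemma A.5.** *W.o.p.,*
$$\|H^{-1}\|\lesssim1/M,\qquad\operatorname{tr}H^{-1}\approx1,\qquad|\theta|\lesssim s\nu.$$
*The same bounds hold for every $H^{(i)}$ and $\theta^{(i)}$, and $\gamma_i\approx1$ for every $i$.*

*Proof.* Split $T^c$ into $Q$ and the blocks $I_k=(p+k,p+2k]$, for $k=M,2M,4M,\dots$. On $I_k$, (A.7) gives $w_j\lesssim M/k$ and $w_j|r_j|\lesssim sM/k$. By Lemma A.3(iii), any given function $A$ of $X_T$ satisfies, w.o.p.,
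$$\|W_{T^c}^{1/2}X_{T^c}A\|\lesssim\|A\|_F+\sqrt M\|A\|.\tag{A.8}$$

Split $T$, starting from its end, into consecutive blocks $T_1,T_2,\dots$ of $M$ rows, the last possibly shorter. Then $w_j\gtrsim l$ on $T_l$. Lemma A.3(ii), with small $\eta$ and a $1/2$-net of at most $5^M$ points, shows that $X_T^+$ has norm at most $C/\sqrt M$ on each $\mathbb R^{T_l}$. Put $A_1=X_T^+W_T^{-1/2}$. Summing over the blocks gives
$$\|X_T^+\|^2\le Cn/M^2,\quad\|X_T^+\|_F^2\le Cn/M,\quad\|A_1\|^2\lesssim1/M,\quad\|A_1\|_F\lesssim1.\tag{A.9}$$

Let $E=\ker X_T$, of dimension $M$, and let $Y$ be the restriction of $X_Q$ to $E$. Condition on $X_T$. For a unit vector $v\in E$,
$$|(Y^+)^Tv|^{-1}=\operatorname{dist}\big(X_Qv,\ X_Q(E\cap v^\perp)\big).$$
Perturbations $uv^T$ with $u\in\mathbb R^Q$ leave $X_Q(E\cap v^\perp)$ unchanged. The vectors $u$ orthogonal to this space and to $a$ form a space of dimension at least $M$. Lemma A.3(i) and a $1/2$-net give $\|Y^+\|\le C/\sqrt M$ w.o.p.

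Write any $v\in\mathbb R^p$ as $A_1\zeta+P_Ev$, where $\zeta=W_T^{1/2}X_Tv$. Then $|\zeta|\le|v|_H$, and (A.8) and (A.9) give
$$\sqrt M\,|P_Ev|\le C\big(|X_Qv|+\|X_QA_1\||\zeta|\big)\lesssim|v|_H.$$
Also, (A.8) with $A=P_E$ gives $v^THv\lesssim M|v|^2$ on $E$. With $A_2=[A_1,\ P_E/\sqrt M]$, these two statements yield
$$L^{-C}M^{-1}P_E\preceq H^{-1}\preceq L^CA_2A_2^T.\tag{A.10}$$
Since $\|A_2\|^2\lesssim1/M$ and $\|A_2\|_F\lesssim1$, the norm and trace bounds follow.

Next let $\theta_T=X_T^+r_T$. Lemmas A.3(ii) and A.4 give
$$|\theta_T|\le C|r_T|/\sqrt M\lesssim s\nu.\tag{A.11}$$
We have $H(\theta-\theta_T)=X_{T^c}^TW_{T^c}(r-X\theta_T)_{T^c}$. Lemma A.3(iii) gives $\|X_{I_k}A_2\|\lesssim\sqrt{k/M}$, and $Q$ obeys the same estimates as $I_M$. Hence, by (A.8) and (A.10),
$$|\theta-\theta_T|_H\lesssim\sqrt M\,|\theta_T|+\sum_k\sqrt{k/M}\cdot\sqrt k\cdot\frac{sM}{k}\lesssim\sqrt M\,s\nu,$$
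since the sum has $O(L)$ terms. Thus $|\theta|\lesssim s\nu$.

Deleting a row changes each rank by at most one. The whole argument therefore applies to the remaining rows, with $T$ and $Q$ redefined. Then $A_2$ and $E$ depend neither on row $i$ nor on the reservoir. Lemma A.3(iii) gives $|A_2^Tx_i|\lesssim1$. Lemma A.3(i), applied to $(e_i-a_ib)g^T$ with $g\in E$, gives $|P_Ex_i|^2\ge M/C$. Now (A.10) yields $\gamma_i\approx1$. ∎

### A.4 Proof of Lemma 2.2

Fix $c$ and $i$, and take $I=\{i\}$. Regard $X^{(i)}$ as $X$ with row $i$ set to zero, so that $X^0=X^{(i)}+a_ibx_i^T$. Put
$$H^0=X^{0T}WX^0,\qquad\theta^0=(H^0)^{-1}X^{0T}Wr.$$
On the reservoir, $w_l\lesssim1$ and $w_l|r_l|\lesssim s$. Thus $|b|_W\lesssim n^{-1/2}$, and
$$|(X^0-X^{(i)})v|_W\le|b|_W\sqrt{\gamma_i}\,|v|_{H^{(i)}}\le\tfrac12|v|_{H^{(i)}}.$$
It follows that $H^0\succeq H^{(i)}/4$.

The normal equations give
$$H^0(\theta^0-\theta^{(i)})=a_ix_i\,b^TW(r-X^{(i)}\theta^{(i)})-a_iX^{0T}Wb\;x_i^T\theta^{(i)}.$$
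Since $\|X\|\le C\sqrt n$, Lemma A.5 bounds both $|b^TW(r-X^{(i)}\theta^{(i)})|$ and $|b|_W|x_i||\theta^{(i)}|$ by $L^Cs\nu$. Hence $|\theta^0-\theta^{(i)}|_{H^0}\lesssim s\nu$. This implies
$$|\theta^0|\lesssim s\nu,\qquad|x_i^T(\theta^0-\theta^{(i)})|\lesssim s\nu.$$
The vector $\theta^0$ is determined by $X^0$, so Lemma A.3(iii) gives $|x_i^T\theta^0|\lesssim s\nu$. By the Sherman–Morrison formula,
$$|\xi_i|=\frac{|r_i-x_i^T\theta^{(i)}|}{1+w_i\gamma_i}\lesssim\frac{|r_i|+s\nu}{1+w_i}.$$

If $|r_i|\ge s$, then $d_i\ge1$. Otherwise $\sigma_i\ge s$, and (A.1) gives $w_id_i\ge1/C$. Also $\min(1,w_i)|r_i|\lesssim s$ by Lemma A.4. Therefore (A.2) gives
$$\omega\lesssim\nu,\qquad\|\dot a\|_\infty\lesssim s\nu.\tag{A.12}$$

We now make these bounds uniform in $c$. On $\mathcal G$, as long as $H\succeq I$, the quantities $t,W,H,H^{-1},\xi,\phi',\phi''$ are $n^C$-Lipschitz in $c\in[c_*,\bar c]$, by (A.2). Take a grid of mesh $n^{-C'}$ with $C'$ large. W.o.p., all the preceding estimates hold at every grid point, and there $H\succeq2I$ because $D$ is large. By continuity, $H\succeq I$ and (A.12) hold on the whole interval. Moreover, $H(c)$ is within a factor $2$ of its value at the nearest grid point.

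Finally, $\dot w_j/w_j=-1+\dot t_jK'(t_j)/K(t_j)$. Its modulus is at most $L^C\nu$ if $\alpha<\infty$ or $|t_j|\le L^2$. If $\alpha=\infty$, the rows with $|t_j|>L^2$ contribute at most $e^{-L^2/C}$ to $\|\dot H\|$. Since $H\succeq I$, the Hessian bound follows. ∎

### A.5 Proof of Lemma 2.3

**Part (i).** By the grid argument it suffices to fix $c$. Let $G=W-WXH^{-1}X^TW$, so that $u^TGu=\min_v|u-Xv|_W^2$. For $i\in T$,
$$G_{ii}=w_i/(1+w_i\gamma_i)\gtrsim1,$$
and hence $\operatorname{tr}G\gtrsim n$. Testing with $v=X_T^+u_T$ and using (A.8) and (A.9) gives $\|G\|\lesssim n/M$. For large $D$, the largest $L^3$ eigenvalues thus carry less than half of the trace. With eigenvalues in decreasing order, it follows that
$$k\lambda_k(G)\gtrsim n\quad\text{for some }k>L^3.$$

Let $e=t_T/|t_T|$, extended by zero, and put $g=X^Te$ and $\hat g=g/|g|$. Let $F(u)$ be the distance in the norm $|\cdot|_W$ from $u$ to $\mathbb Rt+X(\hat g^\perp)$. Let $G'$ be the quadratic form $F^2$ restricted to $\{e,a\}^\perp$. The form $F^2$ dominates $G$ minus a form of rank one, so $\lambda_{k-3}(G')\ge\lambda_k(G)$.

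Condition on $g$, and then on the coset of the perturbations $u\hat g^T$ with $u\perp e,a$. This fixes $F$ and $G'$. Choose $k'\ge L^2$ to maximize $k'\lambda_{k'}(G')$, and restrict $u$ to the span of the top $k'$ eigenvectors of $G'$. The perturbation adds $u$ to $X\hat g$. The set of $u$ for which
$$F(X\hat g+u)^2\le\eta^2k'\lambda_{k'}(G')$$
has diameter at most $2\eta\sqrt{k'}$. Lemma A.3(i) with small $\eta$ therefore gives $F(X\hat g)^2\gtrsim n$ w.o.p.

Now take any $v\in\mathbb R^p$. If $g^Tv\le|t_T|/2$, then $e^T(t-Xv)\ge|t_T|/2$, and Lemma A.4 gives $|t-Xv|_W^2\gtrsim n$. Otherwise $\hat g^Tv\ge|t_T|/(2\|X\|)\ge1/C$, and
$$|t-Xv|_W\ge(\hat g^Tv)F(X\hat g)\gtrsim\sqrt n.$$
By (A.2), $\phi''\gtrsim n$.

**Part (ii).** Rounding $c'$ and $c''$ to the grid changes $\kappa=\kappa(c',c'')$ by a bounded factor and $\phi'$ by a negligible amount. We may thus assume that both are grid points. Except on $\phi$, primes now indicate the bandwidth. The values of $s$, $M$ and $\nu$ at the two points agree up to logarithms, and $nc'/\nu\approx ns^{3/2}$.

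By (A.12), $\Delta=a''-a'$ satisfies $\|\Delta\|_\infty\lesssim s\nu\lesssim\sqrt s$. If $\|\Delta\|_\infty>1/2$, then $s\gtrsim1$, and the claim follows from $0\le\phi'\le Cn$. Otherwise,
$$|\Delta_j|\le\sigma_j'+\sigma_j''\quad\text{for all }j.\tag{A.13}$$
Indeed, $|\Delta_j|=|\sigma_j'-\sigma_j''|$ if the two residuals have the same sign. If their signs differ, then $|\Delta_j|=1-\sigma_j'-\sigma_j''\le1/2$, which again gives (A.13).

Let $\lambda$ be the least eigenvalue of $H'^{-1}H''$, so that $\lambda H'\preceq H''\preceq\kappa\lambda H'$. The trace estimates in Lemma A.5 give $\lambda\lesssim1$. Therefore
$$w_j''\,x_j^TH'^{-1}x_j\lesssim\kappa\,w_j''\,x_j^TH''^{-1}x_j\le\kappa.$$
For $j\notin T'$ we have $w_j'\lesssim1$, so $x_j^TH'^{-1}x_j=\gamma_j'/(1+w_j'\gamma_j')\gtrsim1$. Hence $w_j''\lesssim\kappa$ outside $T'$.

At either bandwidth, Lemma A.4 with $q=2$ gives, for every $z\ge1$,
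$$\sum_{j:\,w_j\le z}w_j(d_j+d_j^2)\lesssim z^2M.$$
To see this, note that at most $L^CzM$ of these rows have $j\le p+M$, and each contributes at most $L^Cz$. A row $j=p+k$ with $k>M$ contributes at most $L^CM/k$. Combining this with (A.1) and (A.13) gives
$$\sum_{j\notin T'}|\Delta_j|\lesssim\kappa^2Ms,\qquad\sum_{j\notin T'}h(t_j'')\lesssim\kappa^2Ms^2/c'\lesssim\kappa^2M\sqrt s.\tag{A.14}$$

Let $\vartheta=X_{T'}^+t'_{T'}$. By (A.11), $|\vartheta|\lesssim s^{-1/2}$. Lemma A.3(iii) then gives $|x_j^T\vartheta|\lesssim s^{-1/2}$ for all $j\notin T'$, w.o.p. at every grid point.

Since $\int_{t_j'}^{t_j''}(u-t_j')K(u)\,du\ge0$, we have $h(t_j'')-h(t_j')\le-t_j'\Delta_j$. We use this inequality on $T'$, where $t_j'=x_j^T\vartheta$. The identity $X^T\Delta=0$ moves the resulting sum to the complement of $T'$:
$$\phi'(c'')-\phi'(c')\le\sum_{j\notin T'}\big(\Delta_j\,x_j^T\vartheta+h(t_j'')\big).$$
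By (A.14), the right side is at most $L^C\kappa^2M\sqrt s\approx\kappa^2nc'/\nu$. ∎

### A.6 Proof of Theorem 2.1

Cut $[c,c^\circ]$ into intervals on which the integral of $1+\|H^{-1/2}\dot HH^{-1/2}\|$ with respect to the logarithm of the bandwidth equals $\frac12\log2$, with the last integral possibly smaller. On each interval, every quadratic form $v^THv$ changes by a factor of at most $\sqrt2$. The endpoints therefore form a $2$-schedule. By Lemma 2.2 and the monotonicity of $\nu$, there are at most $L^C\nu(c)$ intervals.

The lower bound is trivial for $\alpha\le2$, so let $\alpha>2$. Every $\kappa$-schedule contains a point of $[2c,4c]$. Between that point and $c$, the function $\phi'$ decreases by at least $nc/L^C$, by Lemma 2.3(i). Each step decreases it by at most $L^C\kappa^2nc/\nu(c)$, by Lemma 2.3(ii). Dividing gives the lower bound.

The last assertions follow from $\nu(c_*)\approx n^{(1/2-1/\alpha)_+}$. ∎

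### A.7 Proof of Theorem 2.2

**The path below $c_*$.** Let $c\in[n^{-8},c_*]$. Since $\alpha<\infty$, on $\mathcal G$ all weights lie in $[n^{-C},n^C]$. Hence $\|H^{-1}\|$ and $\omega$ are at most $n^C$.

Let $\mathbb E_S$ average over $S$ given the data. Cramer's rule and the Cauchy–Binet formula give
$$\theta=\mathbb E_S[X_S^{-1}r_S],\qquad\mathbb E_S\|X_S^{-1}\|_F^2\le n\max_jw_j\operatorname{tr}H^{-1}\le n^C.$$
The first identity is Jacobi's formula [15]. The vector $r-XX_S^{-1}r_S$ vanishes on $S$, so
$$\omega\le1+\mathbb E_S\sum_{i\notin S}\frac{|x_i^TX_S^{-1}r_S|}{c+|r_i|}.$$

We take expectations on $\mathcal G$. By the second-moment bound and Cauchy–Schwarz, events of probability $e^{-L^2/C}$ may be discarded. Given $(S,\beta,r)$, Lemma A.3(ii) and (iii) bound the mean of each numerator by $CL|r_S|$. Lemma A.2(i) bounds the conditional mean of $(c+|r_i|)^{-1}$ by $CL$, and that conditioning fixes $r_S$. The same lemma gives
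$$\mathbb E|r_S|\le\Big(\mathbb E\sum_{j\in S}|r_j|^q\Big)^{1/q}\lesssim cn^{1/q}.$$
Thus $\mathbb E[\mathbb I_{\mathcal G}\,\omega]\lesssim1+cn^{1+1/q}\lesssim n^{1/q-1/\alpha}$. Markov's inequality and Lemma 2.2 now give, with probability $1-O(1/L)$,
$$\int_{n^{-8}}^{\bar c}(1+\omega)\,\frac{dc}{c}\lesssim n^{(1/2-1/\alpha)_+}.\tag{A.15}$$

**Number of stages.** Work on $\mathcal G$. The least squares start has objective value at most $Cn$, so its sublevel set lies in $\{|\beta|\le C\}$. On that set, all but $\delta n/4$ residuals are bounded by $C$. By Lemma A.1, the Hessian at bandwidth $\bar c$ is therefore within constant factors of $X^TX$ there. Step 1 converges linearly.

Each surrogate has Hessian within constant factors of $\bar H$ everywhere, because $c'+|u|\asymp c+|\bar r_i|$ on $J_i$. Step 1 and each test therefore determine the residuals of their minimizer to within $n^{-20}$. If $c'$ is accepted, the residuals of the surrogate minimizer lie in the interiors of the $J_i$, so that minimizer is $\hat\beta_{c'}$.

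Conversely, $|\dot r_i|\le(1+\omega)(c+|r_i|)$. By Gronwall's inequality, $c'$ is accepted whenever the integral in (A.15) over $[c',c]$ is at most $1/20$. Since $\omega\le n^C$ and the bisection is sufficiently fine, every stage except possibly the last covers at least $1/30$ of that integral. This bounds the number of stages.

**Exact recovery.** Take $c=n^{-8}$. By Lemmas A.2(i) and A.3(ii), with probability $1-O(1/n)$,
$$\sigma_j\ge n^{-2}\ \ (j\in S),\qquad|r_j|\ge n^{-2}\ \ (j\notin S),\qquad\|X_S^{-1}\|\le n.$$
Since $\alpha>1$, it follows that $|r_j|\le Cn^{-6}$ on $S$ and $\sigma_j\le Cn^{-6}$ off $S$. Step 3 therefore selects $S$. Replacing $\beta$ by $X_S^{-1}y_S$ changes each residual by at most $Cn^{-4}$, which preserves the signs off $S$.

For $j\notin S$, round $a_j$ to $\tau$ or $\tau-1$ according to the sign of $r_j$. Then correct $a_S$ to restore $X^Ta=0$. The correction has norm at most $Cn^{-4}$, so every coordinate of $a_S$ stays strictly inside $(\tau-1,\tau)$. These are the subgradient optimality conditions for the check loss at $X_S^{-1}y_S$. Their strictness forces every minimizer to have zero residuals on $S$. Hence $\hat\beta_0=X_S^{-1}y_S$ is the unique minimizer. ∎
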